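# Scale-free Linear Protocols versus Time-optimal Control under Input Saturation: A Logarithmic Law for Nonresonant Neutrally Stable Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the synchronization time of scale-free linear protocols for saturated agents with the minimum time of a centralized controller, to leading order for large initial conditions. Consider controllable, observable, neutrally stable agents with $m$ inputs, whose imaginary-axis eigenvalues are simple and have rationally independent frequencies. With an explicit gain, the protocol of Liu, Nojavanzadeh, Saberi and Stoorvogel loses at most a factor $1+\frac12\ln(4m/\pi)$, whatever the graph and the order of the agents. For one input this is less than $1.121$. The order $\log m$ is sharp. We construct agents for which that protocol loses a factor of this order for all choices of its parameters, and so does every linear protocol with stable internal dynamics once its gain parameter is small. Without the frequency condition we obtain the factor $2n^{1/4}-1$ for agents of order $n$. The double-integrator protocols of the same authors admit no finite factor.

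**Key Words:** Multi-agent systems, Input saturation, Scale-free protocols, Minimum time

## 1 Introduction

A multi-agent system (MAS) with bounded actuators can remove a large error only slowly. Global synchronization by linear protocols was established for neutrally stable agents in [2] and [3], on undirected or detailed balanced graphs. Scale-free protocols, which are designed without knowledge of the graph, were developed for saturated agents in [4]. Liu, Nojavanzadeh, Saberi and Stoorvogel [1] then gave scale-free *linear* observer-based protocols for neutrally stable, double-integrator and mixed-case agents. These work for every value of a gain parameter $\rho>0$. Discrete-time double integrators are treated in [5].

Near time-optimality has been studied for a single system. The large-time shape of reachable sets is determined in [6]. Fedorov and Ovseevich [7] use it to damp nonresonant oscillators with one input in asymptotically minimum time. Their feedback is discontinuous and solves a convex program at each state. Other designs with a bounded ratio to the minimum time are discussed in [8].

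We ask how much time the linear protocols of [1] lose, and how their free matrix $P$ should be chosen. The loss is measured by the *slowdown*, the leading-order ratio to the centralized minimum time for large initial conditions. The contributions are as follows.

- For nonresonant neutrally stable agents with $m$ inputs, the inverse of an averaged Gramian gives slowdown at most $1+\frac12\ln(4m/\pi)$. For all controllable, observable, neutrally stable agents of order $n$, another choice gives at most $2n^{1/4}-1$. Both bounds hold for full- and partial-state coupling and for every $\rho$.
- There are nonresonant agents for which every $P$ and $\rho$ give slowdown at least of order $\log m$. The same holds for every linear protocol with stable internal dynamics when $\rho$ is small.
- The double-integrator and mixed-case protocols of [1] have infinite slowdown, unless the agents consist of single integrators only.

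To our knowledge, neither an order-independent bound on the slowdown of a linear law nor a matching lower bound has been published, even for one agent.

The proofs use fluid limits, as in queueing theory [9]. For the protocol of [1] the limit is the gradient flow of a norm. The usual extinction-time estimate for such flows [10] would give a bound of order $\sqrt m$ here. We improve it by following the dual norm along the flow, an idea used in [11] for singular diffusion equations. The lower bound is related to increasing paths in edge-ordered graphs [12] and to logarithmic lower bounds for local scheduling rules [13].

### Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm and $\mathrm i$ for the imaginary unit. The map $\sigma$ applies $\operatorname{sat}(w)=\operatorname{sgn}(w)\min(1,|w|)$ to each component $u^j$ of a vector $u$. Constants $c,c_1,\dots$ are positive and do not depend on initial conditions.

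A *network* is a weighted directed graph on $N$ nodes, with Laplacian $L$, together with a root set from which every node can be reached. Let $\iota_i=1$ on the root set and $\iota_i=0$ elsewhere, and put $\bar L=[\bar\ell_{ij}]=L+\operatorname{diag}(\iota_i)$.

## 2 Problem Formulation

The agents and the exosystem are
$$
\dot x_i=Ax_i+B\sigma(u_i),\quad y_i=Cx_i,\qquad \dot x_r=Ax_r,\quad y_r=Cx_r, \tag{1}
$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. Agent $i$ measures $\bar\zeta_i=\sum_j\bar\ell_{ij}(y_j-y_r)$. We put $\tilde x_i=x_i-x_r$.

The partial-state protocols of [1] have the form
$$
\begin{aligned}
\dot{\hat x}_i&=(A-FC)\hat x_i+B\textstyle\sum_j\bar\ell_{ij}\sigma(u_j)+F\bar\zeta_i,\\
\dot\chi_i&=A\chi_i+B\sigma(u_i)+\hat x_i-\textstyle\sum_j\bar\ell_{ij}\chi_j,\\
u_i&=\rho K\chi_i,
\end{aligned}\tag{2}
$$
where $A-FC$ is Hurwitz. For full-state coupling ($C=I$), the first equation is dropped and $\hat x_i$ is replaced by $\bar\zeta_i$. References to (2) include both versions. Our lower bound concerns a larger class.

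**Definition 1.** A *stable linear protocol* is a protocol which, on the network with one agent, takes the form
$$
\dot x_c=A_cx_c+B_c\sigma(u)+C_c\bar\zeta,\qquad u=\rho F_cx_c, \tag{3}
$$
where $A_c$ is Hurwitz and the matrices do not depend on $\rho$.

Let $X_0$ collect the initial values of all $\tilde x_i$ and all protocol states. For $\delta>0$ put
$$
T_\delta(X_0)=\inf\{T\ge0:\ \|\tilde x_i(t)\|\le\delta\text{ for all }i\text{ and all }t\ge T\}.
$$
Let $T^*_\delta(X_0)$ be the infimum of the same quantity over all measurable inputs in (1).

**Definition 2.** The *slowdown* $\kappa$ of a protocol is the infimum of the numbers $\lambda\ge0$ such that, for every network and every $\delta>0$,
$$
T_\delta(X_0)\le\lambda\,T^*_\delta(X_0)+o(\|X_0\|)\qquad\text{as }\|X_0\|\to\infty .
$$
The remainder may depend on the network, the protocol and $\delta$. If no such $\lambda$ exists, then $\kappa=\infty$.

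**Problem 1.** Determine how small the slowdown of a scale-free linear protocol can be made, using only the agent model.

## 3 MAS with Neutrally Stable Agents

Throughout this section we make the assumption used in [1].

**Assumption 1.** $(A,B,C)$ is controllable and observable. The eigenvalues of $A$ have nonpositive real parts, and those on the imaginary axis are semisimple.

Choose coordinates in which $A=\operatorname{diag}(A_0,A_s)$, where $A_s$ is Hurwitz and $A_0$ has imaginary spectrum. We assume that $A_0$ has size $n_0\ge1$. Split $B$ into $B_0,B_s$ and $\tilde x_i$ into $z_i,z_i^s$ accordingly. The agent is *nonresonant* if the following also holds.

**Assumption 2.** The eigenvalues of $A_0$ are simple and equal to $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_\nu$, where the $\omega_k>0$ are linearly independent over $\mathbb Q$.

We use two facts established in the proofs of [1, Theorems 1 and 2]. Both hold on every network.

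- **(F1)** Under (2), the errors $\tilde x-\chi$ and $(\bar L\otimes I)\tilde x-\hat x$ obey an autonomous, exponentially stable linear system.
- **(F2)** If $K=-B^TP$ with $P>0$ and $PA+A^TP\le0$, then the origin of the closed loop, in the variables $\tilde x$ and the protocol states, is globally asymptotically stable for every $\rho>0$.

### 3.1 Large initial conditions

The closure $\mathbb T$ of $\{e^{A_0t}:t\in\mathbb R\}$ is a compact abelian group. Let $g$ be a random element of $\mathbb T$ with the Haar distribution. By Weyl's equidistribution theorem, for continuous $\varphi$ the mean of $\varphi(e^{A_0t})$ over an interval tends to $\mathbb E\varphi(g)$ as its length tends to infinity, uniformly in its position. Define
$$
\Phi(p)=\mathbb E\|B_0^Tg^Tp\|_1,\qquad \Phi^*(z)=\max_{\Phi(p)\le1}p^Tz,\qquad \Omega=\{z:\Phi^*(z)\le1\}.
$$
By controllability, $\Phi$ is a norm. The dual norm $\Phi^*$ is $\mathbb T$-invariant and does not depend on the coordinates chosen for $z$.

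In this subsection we take coordinates in which $A_0$ is skew-symmetric. Then $g^T=g^{-1}$ has the same law as $g$, so
$$
\Phi(p)=\sum_{j=1}^m\mathbb E|b_j^Tgp|,
$$
where the $b_j$ are the columns of $B_0$. The first lemma is a form of the asymptotics in [6].

**Lemma 1.** *$T^*_\delta(X_0)=\max_i\Phi^*(z_i(0))+o(\|X_0\|)$.*

*Proof.* The states $z$ that can be steered to zero in time $T$ form a compact convex set $\mathcal R_T$ with support function $\int_0^T\|B_0^Te^{A_0t}p\|_1dt$. Divided by $T$, these functions are equi-Lipschitz and converge to $\Phi$. Hence, for each $\varepsilon>0$ and all large $T$,
$$
(1-\varepsilon)T\Omega\subset\mathcal R_T\subset(1+\varepsilon)T\Omega .
$$
If $\|z_i(T)\|\le\delta$, then $z_i(0)$ lies within distance $\delta$ of $\mathcal R_T$. This gives the lower estimate. For the upper estimate, steer every $z_i$ to zero and then apply zero input. The components $z_i^s$ need a further time $O(\ln\|X_0\|)$. ∎

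Put $\psi(a,b)=b\operatorname{sgn}a$ for $a\ne0$, and $\psi(0,b)=|b|$.

**Lemma 2.** *Fix $\rho,\gamma>0$ and an $m\times n_0$ matrix $K$ with rows $K_j$. For a sequence $R\to\infty$, let $z,u,w$ depend on $R$ and satisfy $z(0)/R\to\xi_0$ and*
$$
\dot z=A_0z+B_0\sigma(u),\qquad u=\rho(Kz+w),\qquad \|w(t)\|\le c(1+Re^{-\gamma t}). \tag{4}
$$
*Along a subsequence, the functions*
$$
s\mapsto\frac1R\int_0^{Rs}e^{-A_0t}b_j\operatorname{sat}(u^j(t))\,dt
$$
*converge locally uniformly to Lipschitz functions $\xi^j$, and $R^{-1}e^{-A_0Rs}z(Rs)$ converges to $\xi(s)=\xi_0+\sum_j\xi^j(s)$. For almost every $s$, all $j$ and all $p$,*
$$
p^T\dot\xi^j(s)\le\mathbb E\,\psi\big(K_jg\xi(s),\,b_j^Tgp\big). \tag{5}
$$

*Proof.* Convergence follows from the Arzelà–Ascoli theorem and variation of constants.

Fix $s>0$ at which all $\xi^j$ are differentiable, and fix $\varepsilon>0$. Let $\psi_\varepsilon(a,b)$ equal $|b|$ for $|a|\le\varepsilon$ and $b\operatorname{sgn}a$ for $|a|\ge2\varepsilon$, with linear interpolation in $a$ between these regions. This function is continuous and satisfies $\psi_\varepsilon\ge\psi$. For small $\eta>0$ and large $R$,
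$$
\Big|\frac{u^j(t)}{\rho R}-K_je^{A_0t}\xi(s)\Big|\le\frac\varepsilon2\qquad\text{for }Rs\le t\le R(s+\eta).
$$
Thus $\operatorname{sat}(u^j(t))$ equals the sign of $K_je^{A_0t}\xi(s)$ whenever the latter has modulus above $\varepsilon$. On the whole interval, therefore,
$$
(b_j^Te^{A_0t}p)\operatorname{sat}(u^j(t))\le\psi_\varepsilon\big(K_je^{A_0t}\xi(s),\,b_j^Te^{A_0t}p\big).
$$
Integrating and letting $R\to\infty$ gives
$$
p^T(\xi^j(s+\eta)-\xi^j(s))\le\eta\,\mathbb E\psi_\varepsilon(K_jg\xi(s),b_j^Tgp).
$$
Divide by $\eta$ and let $\eta\to0$. Then let $\varepsilon\to0$, using dominated convergence. ∎

### 3.2 Protocol design

> **Protocol 1.** Use (2) with any $\rho>0$ and $K=-B^TP$, where $P=\operatorname{diag}(P_0,P_s)$, $P_s>0$ and $P_sA_s+A_s^TP_s\le0$. Choose $P_0$ in one of two ways.
>
> (a) $P_0=W^{-1}$, where $W=\lim_{T\to\infty}\frac1T\int_0^Te^{A_0t}B_0B_0^Te^{A_0^Tt}dt$.
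>
> (b) $\{z:z^TP_0z\le1\}$ is the ellipsoid of largest volume contained in $\Omega$.

In (a), $W=\mathbb E\,gB_0B_0^Tg^T$ is positive definite and satisfies $e^{A_0t}We^{A_0^Tt}=W$. In (b), John's theorem [14] says that the ellipsoid $\mathcal E$ is unique and that $\mathcal E\subset\Omega\subset\sqrt{n_0}\,\mathcal E$. Uniqueness makes $\mathcal E$ invariant under $\mathbb T$. In both cases $P_0A_0+A_0^TP_0=0$, so (F2) applies.

**Theorem 1.** *Consider a MAS (1) satisfying Assumption 1, with full- or partial-state coupling, and let $\rho>0$.*

1. *If Assumption 2 holds, Protocol 1(a) has slowdown $\kappa\le1+\frac12\ln(4m/\pi)$.*
2. *With or without Assumption 2, Protocol 1(b) has slowdown $\kappa\le2n_0^{1/4}-1$.*

*Proof of Theorem 1.* Take coordinates in which $P_0=I$, so that $A_0$ is skew-symmetric. Suppose that
$$
\alpha\|p\|\le\Phi(p)\le\beta\|p\|\quad\text{for all }p,\qquad d=\beta/\alpha .
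$$
Steps 1–3 show that $\kappa\le2\sqrt d-1$, and that $\kappa\le1+\ln d$ under Assumption 2. Step 4 bounds $d$.

*Step 1: the limit flow.* Fix a network and a sequence of initial conditions with $R=\|X_0\|\to\infty$. By (F1) and the stability of $A_s$, each $z_i$ satisfies (4) with gain $-B_0^T$ and
$$
w_i=-B_s^TP_sz_i^s+B^TP(\tilde x_i-\chi_i).
$$
Pass to a subsequence along which Lemma 2 applies to all agents, and let $\xi$ be the limit for one of them.

We have $\psi(a,b)\le|b|$ and $\psi(-a,a-a')\le|a'|-|a|$. Sum (5) over $j$, first for arbitrary $p$ and then for $p=\xi-q$. Almost everywhere, this gives
$$
\Phi^*(\dot\xi)\le1,\qquad (\xi-q)^T\dot\xi\le\Phi(q)-\Phi(\xi)\quad\text{for all }q. \tag{6}
$$

*Step 2: extinction time.* Put $r=\|\xi\|$ and $\theta=\Phi^*(\xi_0)$. Take $q=0$ in (6) and use $r^2\le\Phi(\xi)\Phi^*(\xi)$. It follows that $r$ is nonincreasing, that $r(0)\le\beta\theta$, and that
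$$
\dot r\le-\max\Big\{\alpha,\ \frac{r}{\Phi^*(\xi)}\Big\}\qquad\text{while }r>0. \tag{7}
$$
If $\theta=0$, then $\xi\equiv0$. Assume therefore that $\theta>0$.

By (6), $\Phi^*(\xi(s))\le\theta+s$. Hence (7) gives $r(s)\le\beta\theta^2/(\theta+s)$. At $s=(\sqrt d-1)\theta$ we have $r\le\alpha\sqrt d\,\theta$. Since $\dot r\le-\alpha$, the limit vanishes for $s\ge(2\sqrt d-1)\theta$.

Now let Assumption 2 hold. After an orthogonal change of coordinates, $\xi=(\xi_1,\dots,\xi_\nu)\in\mathbb C^\nu$, and $\mathbb T$ consists of all independent rotations of the components.

Let $q$ be $\xi$ with its $k$th component set to zero. It is the midpoint of $\xi$ and the point obtained by rotating $\xi_k$ through $\pi$. Convexity and invariance give $\Phi(q)\le\Phi(\xi)$, so by (6) each $|\xi_k|$ is nonincreasing. Thus $\xi(s)$ stays in the convex hull of $\mathbb T\xi_0$, which is a product of discs, and $\Phi^*(\xi(s))\le\theta$.

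Now (7) gives $r(s)\le\beta\theta e^{-s/\theta}$. At $s=\theta\ln d$ we have $r\le\alpha\theta$, so the limit vanishes for $s\ge(1+\ln d)\theta$.

*Step 3: the final approach.* Let $\lambda$ be the factor obtained in Step 2, and let $\bar\theta$ be the largest value of $\theta$ among the agents. By Lemma 1, $T_\delta^*/R\to\bar\theta$. Fix $\varepsilon>0$ and put $t_0=R(\lambda\bar\theta+\varepsilon)$. Then $z_i(t_0)=o(R)$. For $t\ge t_0$, the signals $w_i$, $z_i^s$ and the errors in (F1) are bounded independently of $R$.

For real $a$ and $w$ we have
$$
a\operatorname{sat}(\rho(w-a))\le-|a|+2(|w|+1/\rho).
$$
Hence $\frac12\frac{d}{dt}\|z_i\|^2\le-\|B_0^Tz_i\|_1+c_1$ for $t\ge t_0$. On a unit interval, $z_i$ differs from the free motion by a bounded amount. Controllability gives $\int_0^1\|B_0^Te^{A_0t}z\|_1dt\ge c_2\|z\|$. Therefore
$$
\|z_i(t+1)\|^2\le\|z_i(t)\|^2-2c_2\|z_i(t)\|+c_3 .
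$$
So $\|z_i\|$ falls by at least $c_2/2$ over each unit interval that starts with $\|z_i\|\ge c_3/c_2$, and it changes by a bounded amount over any unit interval.

At a time $t_0+o(R)$, the whole closed-loop state thus lies in a compact set independent of $R$. By (F2), convergence from this set is uniform. Hence $\limsup T_\delta/R\le\lambda\bar\theta+\varepsilon$. Since $\varepsilon$ and the original sequence were arbitrary, $\kappa\le\lambda$.

*Step 4: the value of $d$.* In case (b), John's inclusions allow $d=\sqrt{n_0}$. This proves part 2.

In case (a), under Assumption 2, we have $b_j^Tgp=\operatorname{Re}Z_j$ with $Z_j=\sum_ka_{jk}g_k$. Here the $g_k$ are independent and uniform on the unit circle. Write $a_j=(a_{jk})_k$. Since $W=I$ in our coordinates,
$$
\|p\|^2=\sum_j\mathbb E(\operatorname{Re}Z_j)^2=\tfrac12\sum_j\|a_j\|^2 .
$$
The law of $Z_j$ is rotation invariant, so $\mathbb E|\operatorname{Re}Z_j|=\frac2\pi\mathbb E|Z_j|$. The sharp Khintchine inequality of Sawa [15] states that
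$$
\tfrac{\sqrt\pi}2\|a_j\|\le\mathbb E|Z_j|\le\|a_j\| .
$$
Finally, $\sqrt2\,\|p\|\le\sum_j\|a_j\|\le\sqrt{2m}\,\|p\|$. We may thus take $\alpha=\sqrt{2/\pi}$ and $\beta=\frac2\pi\sqrt{2m}$. Then $d=\sqrt{4m/\pi}$, which proves part 1. ∎

**Remark 1.** A bound independent of the order needs only finitely many conditions on the frequencies. Suppose that $A_0$ is nonsingular and that the sums $\omega_k+\omega_l$, $k\le l$, of its distinct positive frequencies are all different. Then $\mathbb E|Z_j|^4\le2\|a_j\|^4$, and Hölder's inequality gives $\mathbb E|\operatorname{Re}Z_j|\ge\|a_j\|/4$. Also $\mathbb E|\operatorname{Re}Z_j|\le\|a_j\|/\sqrt2$. So we may take $d=\sqrt{8m}$, and Protocol 1(a) has $\kappa\le2(8m)^{1/4}-1$. For one input this is less than $2.37$.

### 3.3 A matching lower bound

Regard the $m$ actuators of one agent as the vertices of a complete graph with edge set $E$. This graph is unrelated to the communication network. Place an oscillator on each edge, driven by its two endpoints:
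$$
\dot z_f=\mathrm i\omega_fz_f+\sum_{j\in f}\operatorname{sat}(u^j),\qquad z_f\in\mathbb C,\quad f\in E. \tag{8}
$$
Take rationally independent frequencies $\omega_f>0$ and any $C$ that makes the agent observable, for instance $C=I$. Then Assumptions 1 and 2 hold, with $A=A_0$.

For a stable linear protocol (3), let $\Pi$ be the unique solution of $\Pi A-A_c\Pi=C_cC$. We call $K=F_c\Pi$ the *effective gain*, and write
$$
K_jz=\operatorname{Re}\sum_{f\in E}K_{jf}z_f,\qquad K_{jf}\in\mathbb C .
$$
Protocol (2) is a stable linear protocol, and its effective gain is its own matrix $K$. Indeed, its matrix $A_c$ is block triangular with diagonal blocks $A-FC$ and $A-I$, and $\Pi=(I\ \ I)^T$. For full-state coupling, $A_c=A-I$ and $\Pi=I$.

**Theorem 2.** *Consider a MAS with agents (8), where $m\ge6$. For every stable linear protocol there is $\rho_0\in(0,\infty]$ such that*
$$
\kappa\ge\frac{\lfloor\log_6m\rfloor}{28\pi}\qquad\text{for all }0<\rho<\rho_0 .
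$$
*One can take $\rho_0=\infty$ if $K_{jf}\ne0$ whenever $j\in f$. This condition holds for (2) with $K=-B^TP$, for every $P>0$ with $PA+A^TP\le0$.*

The proof excites the edges of a tree adapted to $K$. A centralized controller gives each of these oscillators its own actuator and damps them simultaneously. Under the linear law, the oscillators near the root must wait for those below them.

Put $h=\lfloor\log_6m\rfloor$. Define a rooted tree as follows. The root has type $h$, and a vertex of type $k$ has $2^{k-k'-1}$ children of type $k'$ for each $k'=0,\dots,k-1$. The type of an edge is the type of its child endpoint. The number $D_k$ of vertices in the subtree of a vertex of type $k$ satisfies $D_0=1$ and $D_{k+1}=3D_k-1$. So the tree has $D=(3^h+1)/2$ vertices.

**Lemma 3.** *The tree can be embedded in the complete graph with the following property. Let $f$ be a tree edge of type $k$, let $j\in f$, and let $f'$ join $j$ to a child of type $k'<k$. Then $|K_{jf'}|\ge|K_{jf}|$.*

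*Proof.* Put $E_0=E$. For $k=0,\dots,h-1$, let $S_k(j)$ consist of the $D$ edges $f\in E_k$ at $j$ with the largest values of $|K_{jf}|$. Break ties arbitrarily, and take all such edges if there are fewer than $D$. Put $E_{k+1}=E_k\setminus\bigcup_jS_k(j)$.

At most $hDm$ edges are removed in total. Since $2hD=h(3^h+1)<6^h-1\le m-1$, the set $E_h$ is nonempty.

Suppose that $f\in E_k$, $j\in f$ and $k'<k$. Then $f$ was available to $j$ in round $k'$ and was not selected. So $S_{k'}(j)$ has exactly $D$ edges $f'$, and all of them satisfy $|K_{jf'}|\ge|K_{jf}|$.

Place the root at an endpoint of an edge of $E_h$. Whenever a vertex of type $k$ has been placed at an endpoint $j$ of an edge of $E_k$, attach its children of type $k'$ through edges of $S_{k'}(j)\subset E_{k'}$. An unused endpoint is always available, because fewer than $D$ vertices have been placed. Every tree edge of type $k$ then lies in $E_k$, and the property follows. ∎

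On the network with one agent, $q=x_c-\Pi z$ satisfies
$$
\dot q=A_cq+(B_c-\Pi B)\sigma(u),\qquad u=\rho(Kz+F_cq).
$$
Take $x_c(0)=0$ and $z(0)=R\xi_0$. Then (4) holds with $w=F_cq$ and with constants independent of $\rho$.

Let $\xi$ be a limit given by Lemma 2, and put $r_f=|\xi_f|$. Where $r_f>0$, let $p$ have the single nonzero component $p_f=-\xi_f/r_f$, and put $v_{jf}=p^T\dot\xi^j$. Almost everywhere on this set,
$$
-\dot r_f=\sum_{j\in f}v_{jf}.
$$

**Lemma 4.** *Let $j\in f$. For almost every $s$ with $0<r_f(s)\le1$, the following hold.*

1. *If $K_{jf}\ne0$, and $M$ edges $f'\ne f$ satisfy $|K_{jf'}|\ge|K_{jf}|$ and $r_{f'}(s)\ge\frac12$, then $v_{jf}\le4/\sqrt{M+1}$.*
2. *If $K_{jf}=0$, then $v_{jf}\le\varepsilon(\rho)$, where $\varepsilon(\rho)$ does not depend on $s$ or on the chosen limit, and $\varepsilon(\rho)\to0$ as $\rho\to0$.*

*Proof.* *Part 1.* Write $K_jg\xi=Y+\operatorname{Re}(K_{jf}g_f\xi_f)$, where $Y$ is independent of $g_f$, and put $a=|K_{jf}|r_f>0$. On the event $|Y|>a$, the sign of $K_jg\xi$ does not depend on $g_f$. This event contributes zero to (5), because $\operatorname{Re}(g_fp_f)$ has mean zero. Therefore
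$$
v_{jf}\le\tfrac2\pi\Pr(|Y|\le a). \tag{9}
$$

The variable $Y$ is a sum of independent terms $a_{f'}\cos\phi_{f'}$ with uniform phases, and $M$ of the amplitudes satisfy $a_{f'}\ge a/2$. Let $J$ count those among these $M$ terms for which $|\cos\phi_{f'}|\ge\frac12$. Then $J$ is binomial with parameters $M$ and $\frac23$, so
$$
\mathbb E\frac1{J+1}\le\frac3{2(M+1)} .
$$
Condition on the moduli of all terms and on the signs of the terms not counted by $J$. There remain $J$ independent uniform signs, multiplying numbers of size at least $a/4$.

By the Littlewood–Offord theorem of Erdős [16], such a sum lies in a given open interval of length $a/2$ with probability at most $2^{-J}\binom{J}{\lfloor J/2\rfloor}\le(J+1)^{-1/2}$. Five such intervals cover $[-a,a]$. Jensen's inequality now gives
$$
v_{jf}\le\frac{10}\pi\sqrt{\frac3{2(M+1)}}\le\frac4{\sqrt{M+1}} .
$$

*Part 2.* Let $\mathcal U$ be the finite-dimensional space of functions $g\mapsto\operatorname{Re}\sum_{f'\ne f}a_{f'}g_{f'}$ on $\mathbb T$, with complex coefficients. Put
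$$
\mu(\tau)=\sup_{U\in\mathcal U}\Big|\frac1\tau\int_0^\tau e^{-\mathrm i\omega_ft}\operatorname{sat}\big(U(e^{At})\big)dt\Big| .
$$
We claim that $\mu(\tau)\to0$ as $\tau\to\infty$.

Take $\tau_l\to\infty$ and $U_l=\lambda_lV_l$ with $V_l$ of unit norm. After passing to a subsequence, $V_l\to V\ne0$ and $\lambda_l\to\lambda\in[0,\infty]$. Fix $\eta>0$. Outside the closed set $\{|V|\le\eta\}$, the functions $\operatorname{sat}(U_l)$ converge uniformly to the continuous function $S=\operatorname{sat}(\min(\lambda,1/\eta)V)$. Since $S$ does not depend on $g_f$, we have $\mathbb E\,\bar g_fS=0$.

By equidistribution, the moduli of the corresponding averages have upper limit at most $2\Pr(|V|\le\eta)$. This tends to zero with $\eta$, which proves the claim.

Now let $s>0$, let $R$ be large and let $t_0\ge Rs$. On $[t_0,t_0+\tau]$, the signal $u^j(t)$ differs by at most $c\rho(1+\tau)$ from $\rho K_je^{A(t-t_0)}z(t_0)$. As $K_{jf}=0$, the latter equals $U(e^{A(t-t_0)})$ for some $U\in\mathcal U$. The function $\operatorname{sat}$ is 1-Lipschitz, so summing over consecutive intervals of length $\tau$ gives
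$$
|\dot\xi^j_f|\le\varepsilon(\rho):=\inf_{\tau>0}\big(\mu(\tau)+c\rho(1+\tau)\big).
$$
By the claim, $\varepsilon(\rho)\to0$ as $\rho\to0$. ∎

*Proof of Theorem 2.* Embed the tree by Lemma 3. Let $\xi_0$ equal $1$ on its edges and $0$ on all other edges.

*Step 1: the minimum time.* For any $p$, Jensen's inequality gives
$$
\mathbb E\Big|\operatorname{Re}\sum_{f\ni j}g_fp_f\Big|\ge\frac2\pi\max_{f\ni j}|p_f| .
$$
Distinct tree edges have distinct child endpoints. Hence
$$
\Phi(p)\ge\frac2\pi\sum_{f\text{ in the tree}}|p_f|\ge\frac2\pi\,p^T\xi_0 .
$$
Thus $\Phi^*(\xi_0)\le\pi/2$, and Lemma 1 gives $T_\delta^*\le\pi R/2+o(R)$.

*Step 2: the time taken by the protocol.* Choose $\rho_0$ such that $\varepsilon(\rho)\le4\cdot2^{-h/2}$ for $\rho<\rho_0$ and all pairs $j\in f$ with $K_{jf}=0$. If there is no such pair, put $\rho_0=\infty$. Let $\rho<\rho_0$ and $\Delta=1/56$.

We show by induction on $k$ that every tree edge $f$ of type $k$ satisfies
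$$
r_f(s)>\tfrac12\qquad\text{for }0\le s\le(k+1)\Delta. \tag{10}
$$
Assume (10) for all smaller types, which is no condition when $k=0$. Let $0\le l\le k$ and $(k-l)\Delta\le s\le(k-l+1)\Delta$.

Each endpoint $j$ of $f$ has type at least $k$. It therefore has at least $1+2+\dots+2^{l-1}=2^l-1$ children with types in $\{k-l,\dots,k-1\}$. The edges $f'$ to these children satisfy $r_{f'}(s)>\frac12$ by the induction hypothesis, and $|K_{jf'}|\ge|K_{jf}|$ by Lemma 3. In either case of Lemma 4, we obtain $v_{jf}\le4\cdot2^{-l/2}$ for almost every such $s$ with $0<r_f\le1$.

The Lipschitz function $\min(r_f,1)$ starts at $1$. As long as it is positive, its total decrease within $[0,(k+1)\Delta]$ is at most
$$
8\Delta\sum_{l\ge0}2^{-l/2}=\frac{2+\sqrt2}7<\frac12 .
$$
This proves (10).

The tree has an edge of type $h-1$. Hence $\|z(Rh\Delta)\|>R/2$ for large $R$ in the subsequence, and $T_\delta\ge Rh\Delta$. Since $\|X_0\|=R\|\xi_0\|$, Step 1 yields
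$$
\kappa\ge\frac{2h\Delta}\pi=\frac h{28\pi}.
$$

*Step 3: the gains of [1].* Let $PA+A^TP\le0$. Since $A$ is skew-symmetric, this matrix has trace zero and therefore vanishes. So $P$ commutes with $A$. The frequencies are distinct and $P$ is symmetric and positive definite, so $P$ acts on each $z_f$ as a scalar $P_f>0$. For $K=-B^TP$ we get $K_{jf}=-P_f\ne0$ whenever $j\in f$. ∎

Theorems 1 and 2 answer Problem 1 for nonresonant agents, up to an absolute constant.

**Corollary 1.** *For $m\ge6$, let*
$$
\kappa_m=\sup_{\text{agents}}\ \inf_{\text{protocols}}\ \sup_{\rho>0}\ \kappa,
$$
*where the agents have $m$ inputs and satisfy Assumptions 1 and 2, and the protocols are stable linear protocols. Then*
$$
\frac{\lfloor\log_6m\rfloor}{28\pi}\le\kappa_m\le1+\frac12\ln\frac{4m}\pi .
$$
*The same bounds hold for the worst-case slowdown of (2) with $K=-B^TP$ when $\rho$, $F$ and the matrix $P$ in (F2) are all chosen optimally for the agent.*

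**Remark 2.** The supremum over $\rho$ corresponds to the infinite gain margin in [1]. Theorem 2 does not cover protocols whose matrix $A_c$ is not Hurwitz, nor large values of $\rho$ when $K_{jf}=0$ for some $j\in f$. We do not claim that the constants, or the exponent $1/4$ in Theorem 1, are optimal.

## 4 MAS with Double-integrator and Mixed-case Agents

For the double-integrator and mixed-case agents of [1], the pair $(A,B)$ is controllable, the spectrum of $A$ is imaginary, and its Jordan blocks have size at most two. Protocols 3–6 of [1] have the form (2), and (F1) still holds. In the original coordinates, their gains satisfy
$$
KA+B^T\Lambda=0,\qquad KB+B^TK^T<0,\qquad \Lambda A+A^T\Lambda=0, \tag{11}
$$
for a matrix $\Lambda\ge0$ that is nonzero whenever $A\ne0$.

**Theorem 3.** *Consider a MAS with double-integrator or mixed-case agents, with $A\ne0$. For every $\rho>0$, Protocols 3–6 of [1] have infinite slowdown. More precisely, there are initial conditions of norm $O(R)$ for which $T_\delta\ge cR^2$ and $T_\delta^*=O(R)$ as $R\to\infty$.*

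*Proof of Theorem 3.* Take one agent and a vector $v$ with $v^T\Lambda v>0$. Let $\tilde x(0)=\chi(0)=\hat x(0)=Rv$. By (F1), $u=\rho K\tilde x$ for all time. The Lyapunov function of [1],
$$
V=\rho\,\tilde x^T\Lambda\tilde x+2\sum_j\int_0^{u^j}\operatorname{sat}(w)\,dw,
$$
satisfies $\dot V=2\rho\,\sigma(u)^TKB\sigma(u)\ge-2\rho m\|KB\|$ by (11). Since $V(0)\ge\rho R^2v^T\Lambda v$ and $V$ is bounded on $\|\tilde x\|\le\delta$, we get $T_\delta\ge cR^2$ for large $R$.

Let $A_n$ be the nilpotent part of $A$. The semisimple part generates a bounded group. Controllability on each unit interval therefore gives, for positive integers $T$,
$$
\int_0^T\|B^Te^{-A^Tt}p\|_1dt\ge c_1\int_0^T\|p-tA_n^Tp\|\,dt\ge c_2T\|p\| .
$$
The last step follows by rescaling to $[0,1]$ and using equivalence of norms on affine functions. The left side is the support function of the set of states that can be steered to zero in time $T$. This set thus contains a ball of radius $c_2T$, so $T_\delta^*=O(R)$. ∎

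## 5 Example

The choice of $P$ matters even with one input. Let each agent be a flexible structure
$$
\ddot q_k+\omega_k^2q_k=\beta_k\operatorname{sat}(u),\qquad k=1,\dots,\nu,
$$
with $\beta_k>0$ and rationally independent frequencies. With $z_k=(\dot q_k+\mathrm i\omega_kq_k)/\beta_k$, we have $\dot z_k=\mathrm i\omega_kz_k+\operatorname{sat}(u)$ and $W=I/2$. Let $\hat v_k$ be the protocol's estimate of the $k$th velocity error. Protocol 1(a) is
$$
u=-2\rho\sum_k\hat v_k/\beta_k .
$$
Its slowdown is below $1.121$ for every $\nu$.

The mechanical energy also defines a matrix $P$ allowed in [1]. It gives the usual collocated damping law $u=-\rho\sum_k\beta_k\hat v_k$. Take $\beta_k=\varepsilon^k$ and $\xi_0=(1,\dots,1)$. Sawa's inequality gives $\Phi(p)\ge\|p\|/\sqrt\pi$, so $\Phi^*(\xi_0)\le\sqrt{\pi\nu}$.

The argument for (9) applies, with $a=\beta_k^2r_k$. Each amplitude $r_k$ thus decreases at rate at most $2/\pi$. While $r_{k-1}\ge\frac12$ and $r_k\le1$, the variable $Y$ contains an independent term of amplitude at least $a/(2\varepsilon^2)$, so the rate is $O(\varepsilon)$. The amplitudes therefore reach $\frac12$ one after another, and the last needs scaled time at least $\nu\pi/4-o(1)$ as $\varepsilon\to0$.

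Collocated damping thus has slowdown at least $\sqrt{\pi\nu}/4-o(1)$. This is unbounded in the number of modes, whereas inverting the modal gains keeps the leading-order loss below $12.1\%$.
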